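# Linear Truncation in Dirichlet Spaces and Optimal Online Learning Rates under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every Dirichlet space has, at each height, one linear operator that maps the unit ball to functions bounded by that height and is optimal, up to absolute constants, in $L^2(m)$ for all measures $m$ at once. The Green kernel thus has a bounded renormalization that suits every data distribution. No locality, doubling, Poincaré or heat kernel hypothesis is needed. We then determine, up to absolute constants, the minimax risk of online regression for arbitrarily dependent covariates with a given average law. It is the sum of an isocapacitary term and a Shannon capacity. Without noise, one parameter-free kernel method attains it for all laws simultaneously. We also show that no such method exists for general reproducing kernel Hilbert spaces.

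## 1 Introduction

We study the regression model
$$Y_t=f^*(X_t)+\varepsilon_t,\qquad t=1,\dots,n,$$
in sequential form. At time $t$ a forecaster sees $X_t$ and the earlier pairs, and announces a prediction $\hat Y_t$. Its cumulative risk is
$$\mathcal R_n=\mathbb E\sum_{t=1}^n\big(\hat Y_t-f^*(X_t)\big)^2 .$$
The target has bounded energy in a Dirichlet space $(\mathcal H,\mathcal E)$. This may be a Markovian reproducing kernel Hilbert space (RKHS), a weighted graph, or a Sobolev space of order at most one on a domain, manifold or fractal. The covariates may depend on the past, and on $f^*$, in any way. We retain only their *occupation measure*
$$m(B)=\sum_{t=1}^n\mathbb P(X_t\in B).$$

Talwai and Simchi-Levi [17] proposed to read learning rates from the interplay between capacities, which do not involve the unknown distribution, and the probabilities of small sets. They obtained such rates for i.i.d. data under several compatibility conditions, and named online learning as a further direction. In [18] they treated spaces whose Green kernel is infinite on the diagonal by cutting that kernel off at a finite level. That analysis needs i.i.d. data and strong regularity of both the space and the measure.

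Two questions underlie this program. Is there a bounded substitute for the Green kernel that is right for *every* distribution? Do capacities determine the optimal risk when nothing is assumed about geometry or dependence?

We answer both. Theorem 3 constructs a bounded kernel from $\mathcal E$ alone. For each measure, it approximates $\mathcal H$ as well, up to constants, as the best bounded kernel designed for that measure. Theorem 5 shows that the minimax value of $\mathcal R_n$ is comparable to
$$\kappa(m)+\mathcal C_\sigma(m).$$
Here $\mathcal C_\sigma$ is a water-filling functional of the Mercer spectrum at noise level $\sigma$. Lemma 1 evaluates $\kappa$ up to absolute constants. Within one logarithm, which cannot be removed, it equals
$$\mathfrak r(m)=\sup_B\frac{\min\{m(B),1\}}{\operatorname{cap}(B)}.$$
Theorem 4 gives forecasters that do not know $m$. They lose only a constant factor without noise. With noise they lose one logarithm, under a condition on the conditional laws of the covariates.

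## 2 Preliminaries

Given features $z_t$ in a Hilbert space and $L>0$, *online ridge regression with penalty $L$* predicts $\hat Y_t=\langle\theta_{t-1},z_t\rangle$, where
$$\theta_t=\arg\min_\theta\ \sum_{s\le t}\big(Y_s-\langle\theta,z_s\rangle\big)^2+L|\theta|^2 .$$
All our forecasters are built from this rule. The work lies in choosing the features.

### 2.1 Potential Theory

Let $\mathcal X$ be a measurable space with a $\sigma$-ideal of *exceptional* sets. "Quasi-everywhere" (q.e.) means outside an exceptional set. We write $\mathcal E(f)=\mathcal E(f,f)$, and $\mathcal E(F)=\sum_i\mathcal E(F_i)$ for vector-valued $F$.

**Definition 2.1.** A *Dirichlet space* is a separable real Hilbert space $(\mathcal H,\mathcal E)$ of measurable functions, identified when equal q.e., with two properties.

- **(D1)** If $f_j\to f$ in $\mathcal H$, then a subsequence converges to $f$ q.e.
- **(D2)** If $F\in\mathcal H^k$ and $\Phi:\mathbb R^k\to\mathbb R^l$ is Lipschitz with $\Phi(0)=0$, then $\Phi\circ F\in\mathcal H^l$ and $\mathcal E(\Phi\circ F)\le\operatorname{Lip}(\Phi)^2\mathcal E(F)$.

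This covers the domain of any regular Dirichlet form with its $\mathcal E_1$ inner product, and the extended space of any transient one. Functions are taken quasi-continuous, and the exceptional sets are those of zero capacity. Property (D1) is in [7, §2.1]. Property (D2) holds because the form is a monotone limit of forms $\iint(f(x)-f(y))^2dJ+\int f^2dJ'$ with $J,J'\ge0$ [7, §§1.4–1.5]. In particular, the Markovian RKHSs of [17] and the spaces of [18] are included.

By passing to finitely many coordinates, (D2) extends to $\ell^2$-valued $\Phi$. By (D1) and Mazur's lemma, $\mathcal E$ is lower semicontinuous under q.e. convergence.

The capacity of a set is
$$\operatorname{cap}(B)=\inf\{\mathcal E(f):f\ge1\text{ q.e. on }B\}.$$
A finite measure is *admissible* if it vanishes on exceptional sets.

### 2.2 Approximation Widths

Fix an admissible $m$. For a set $A$, let
$$\mu_k(A)=\sup_V\ \inf_{0\ne f\in V}\frac{\|f\|_m^2}{\mathcal E(f)},$$
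where $V$ ranges over the $k$-dimensional spaces of functions in $\mathcal H$ vanishing q.e. outside $A$. Empty suprema are zero. Put $\mu_k=\mu_k(\mathcal X)$. If $m=n\nu$ and $\mathcal H$ embeds compactly in $L^2(\nu)$, then the $\mu_k/n$ are the eigenvalues of the Mercer operator $T_\nu$.

**Definition 2.2.** For $\gamma>0$, the *truncation width* is
$$\rho_m(\gamma)=\inf_Q\ \sup_{\mathcal E(f)\le1}\|f-Qf\|_m^2 ,$$
where $Q:\mathcal H\to L^2(m)$ ranges over linear maps with $|Qf|^2\le\gamma\,\mathcal E(f)$ $m$-a.e.

Each such $Q$ amounts to a feature map whose kernel is bounded by $\gamma$, and it may be tailored to $m$. We set
$$\kappa(m)=\inf_{\gamma>0}\{\gamma+\rho_m(\gamma)\},\qquad \mathcal C_\sigma(m)=\inf_{\lambda>0}\Big\{\lambda+\sigma^2\sum_i\log_+\frac{\mu_i}{\lambda}\Big\},$$
with $\mathcal C_0=0$. Up to constants, $\mathcal C_\sigma/\sigma^2$ is the Shannon capacity of parallel Gaussian channels with gains $\mu_i/\sigma^2$ and unit total power.

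**Remark 1 (Notation).** $\|\cdot\|_m$ is the norm of $L^2(m)$, and $|\cdot|$ is a Euclidean or Hilbert norm. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are absolute. The symbol $\preceq$ denotes the order on self-adjoint operators.

### 2.3 Assumptions

**Assumption 1.** The occupation measure $m$ is admissible.

**Assumption 2.** Given $X_t$ and the earlier pairs, $\varepsilon_t$ has mean zero and variance at most $\sigma^2$.

**Assumption 3.** $\mathcal E(f^*)\le1$.

**Assumption 4\*.** Let $\nu_t$ be the conditional law of $X_t$ given the earlier pairs. There is a nonrandom admissible measure $\bar m$ with $\sum_t\nu_t\le\bar m$ almost surely.

Assumption 1 only ensures that $f^*(X_t)$ is defined. Assumption 4\* is used in Theorem 4(b) alone. It holds with $\bar m=m$ when each $X_t$ is independent of the past, however its law drifts. It also holds for an adaptive adversary whose conditional densities are bounded with respect to an unknown admissible measure.

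For $m$ of total mass $n$, define
$$V_n(m,\sigma)=\inf_{\text{forecasters}}\ \sup\ \mathcal R_n .$$
The supremum is over all targets and processes with occupation measure $m$ that satisfy Assumptions 1–3. The forecaster in this definition knows $m$.

Our first lemma expresses $\kappa$ in potential-theoretic terms.

**Lemma 1.** *For every admissible $m$,*
$$\kappa(m)\asymp\kappa^*(m):=\sup_{m(B)\ge1}\frac1{\operatorname{cap}(B)}+\sup_{m(A)>0,\ k\ge1}\mu_k(A)\min\Big\{1,\frac{k}{m(A)}\Big\}.\tag{1}$$
*Moreover,*
$$\tfrac12\,\mathfrak r(m)\le\kappa(m)\le C\log\big(2+m(\mathcal X)\big)\,\mathfrak r(m).\tag{2}$$

The first term in (1) is the largest resistance of a set visited at least once on average. The second is the cost of resolving the modes that live inside one set.

The logarithm in (2) is needed. Take the cube $\{\pm1\}^n$ with $\mathcal E(f)=\sum_S(1+|S|)\hat f(S)^2$, and let $m=n\nu$ with $\nu$ uniform. Then $\mu_n\ge n/2$, so $\kappa\ge cn$. The logarithmic Sobolev inequality gives $\operatorname{cap}(B)\ge c\,\nu(B)\log(e/\nu(B))$, so $\mathfrak r\le Cn/\log(en)$.

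#### 2.3.1 The Role of the Markov Property

Without (D2), ignorance of $m$ can turn bounded risk into linear risk.

**Lemma 2.** *For every $n$ there are an RKHS on a finite set and probability measures $\nu_1,\dots,\nu_N$ with the following properties. For all $b$, $\kappa(n\nu_b)\le2$ and $V_n(n\nu_b,0)\le4$. Yet every forecaster has $\mathcal R_n\ge n/2$ for some $b$, with i.i.d. covariates from $\nu_b$, no noise, and a target of norm one.*

Theorems 3 and 4 below are therefore false for general RKHSs.

#### 2.3.2 Related Work

Rates for kernel regression with i.i.d. data are usually derived from eigenvalue decay and embedding conditions [6, 21]. The closest work to ours is [17, 18]. The renormalization in [18] averages over level sets of the Green function. It is analyzed for strongly local forms, under volume regularity, a Poincaré inequality and exit time bounds. Green, Balakrishnan and Tibshirani [9] study Laplacian smoothing on neighborhood graphs. Biau [2] determines random-design rates on Johnson graphs, using the directions that the sample leaves unresolved. One of our lower bounds is of that type.

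Classical online bounds scale with $\sup_xK(x,x)$ [5], which on a graph is a largest resistance [10]. Taking $Q=I$ shows that $\kappa(m)$ never exceeds this quantity, and $\kappa(m)$ can be finite when points have zero capacity. Work on constrained and smoothed adversaries [16, 3, 4] restricts the conditional law of each covariate. Apart from Theorem 4(b), our results involve only the unconditional average law.

The proofs borrow several ideas. Building one scheme for all inputs out of best responses follows the pattern of oblivious routing [15], and we implement it by matrix multiplicative weights [1]. Radial normalization and Gaussian thresholding of vector-valued functions come from higher-order Cheeger inequalities [12, 13]. Dyadic truncation is due to Maz'ya [14]. Lemma C.1 is a variant of online principal component analysis [11].

### 2.4 Results

We begin with the structural theorem.

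**Theorem 3 (Linear truncation).** *For every Dirichlet space and every $\gamma>0$ there is a bounded linear operator $P_\gamma$ on $\mathcal H$ such that, for all $f\in\mathcal H$,*
$$|P_\gamma f|^2\le\gamma\,\mathcal E(f)\quad\text{q.e.,}$$
*and, for every admissible measure $m$,*
$$\|f-P_\gamma f\|_m^2\le10^4\,\rho_m(\gamma/4)\,\mathcal E(f).\tag{3}$$

Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and put $p_\gamma(x)=\sum_i(P_\gamma e_i)(x)\,e_i$, redefined as zero on an exceptional set. Then $|p_\gamma|^2\le\gamma$ everywhere, and $P_\gamma f(x)=\mathcal E(f,p_\gamma(x))$ q.e. We call
$$K_\gamma(x,y)=\mathcal E\big(p_\gamma(x),p_\gamma(y)\big)$$
the *renormalized Green kernel*.

**Remark 2.** The same operator is optimal in this sense in every $L^q(m)$ with $2\le q\le\infty$, since these norms are suprema of weighted $L^2$ norms. On a graph with $N$ vertices the construction is explicit. It takes $O(N\log N)$ rounds, each involving a matrix exponential, $N$ projections onto an ellipsoid, and evaluations of $\mathcal E$.

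We next give upper bounds for forecasters that do not know $m$.

**Theorem 4.**

*(a) There is one forecaster, depending only on $(\mathcal H,\mathcal E)$, with the following property. For every $n$, every process $(X_t,Y_t)$ satisfying Assumption 1, and every $f$ with $\mathcal E(f)\le1$,*
$$\mathbb E\sum_{t\le n}(\hat Y_t-Y_t)^2\le C\kappa(m)+C\,\mathbb E\sum_{t\le n}\big(f(X_t)-Y_t\big)^2 .$$
*In particular, $\mathcal R_n\le C\kappa(m)$ under Assumptions 1–3 with $\sigma=0$.*

*(b) For every $n$ and $L>0$ there is a forecaster, depending only on $(\mathcal H,\mathcal E)$, $n$ and $L$, such that*
$$\mathcal R_n\le C\big(L\log(n+1)+\sigma^2/n\big)$$
*whenever Assumptions 1–3 and 4\* hold and $\kappa(\bar m)+\mathcal C_\sigma(\bar m)\le L$.*

Under a polynomial isocapacitary inequality, plain ridge regression with $K_\gamma$ needs neither the logarithm nor Assumption 4\*. It also handles targets in Hilbert scales. Let $\phi(s)$ and $s/\phi(s)$ be positive and nondecreasing, and write $\|f\|_\phi=\|\phi(T_\nu)^{-1/2}f\|_\nu$ for $f$ in the closure of $\mathcal H$ in $L^2(\nu)$.

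**Corollary 4.1.** *Let $\mathcal H$ be the extended space of a transient regular Dirichlet form, and let Assumptions 1 and 2 hold. Suppose that $\nu=m/n$ satisfies*
$$\nu(B)^{1-2/d}\le S\operatorname{cap}(B)\quad\text{for all }B,$$
*where $d>2$. There is a constant $C_0=C_0(d,S)$ such that, if $\gamma=C_0\lambda^{1-d/2}\le n\lambda$, then online ridge regression with kernel $K_\gamma$ and penalty $n\lambda$ satisfies*
$$\frac{\mathcal R_n}{n}\le C\,\phi(\lambda)\|f^*\|_\phi^2+2C_0\frac{\sigma^2\lambda^{-d/2}}{n}.$$

For $\phi(s)=s^\beta$ with $0<\beta\le1$, this gives the rate $n^{-2\beta/d}+(\sigma^2/n)^{2\beta/(2\beta+d)}$. No mixing, stationarity or boundedness of $f^*$ is required.

Finally, we determine the minimax risk.

**Theorem 5.** *For every Dirichlet space, every $n\ge1$, every $\sigma\ge0$ and every admissible $m$ of mass $n$,*
$$V_n(m,\sigma)\asymp\kappa(m)+\mathcal C_\sigma(m).$$
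*The lower bound holds already for independent covariates, all but the first of which have the same law. For i.i.d. covariates it holds after division by $\log(n+1)$.*

So the forecaster of Theorem 4(a) is minimax optimal for noiseless data, for all $m$ and all $n$ at once. At any noise level, arbitrary dependence raises the minimax risk by at most a factor $C\log(n+1)$ over i.i.d. sampling from the average law. The rate in Corollary 4.1 is optimal for $\beta=1$ whenever $\mu_k\ge cnk^{-2/d}$ and $\sigma^2\le n$.

## 3 Conclusion

The Markov property alone yields a bounded kernel that is near-optimal for all measures. It also reduces the minimax risk of online regression to capacities and Dirichlet eigenvalues, under any dependence.

One case remains open. For a general measure and positive noise, our forecaster that does not know $m$ uses a tuning parameter, Assumption 4\* and an extra logarithm. We have not determined which of these can be removed.

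## Appendix A. Proof of Theorem 3

We first bound the $L^2(m)$ norm of certain vector fields by their energy. We then construct an operator whose residuals are controlled by such fields, with small energy on average over $f$. An averaging step makes the bound uniform in $f$.

**Lemma A.1.** *Let $U\in\mathcal H^k$ satisfy*
$$\mathcal E(\langle U,v\rangle)\le|v|^2/\gamma\quad\text{for all }v\in\mathbb R^k.\tag{4}$$
*Let $g\in\mathcal H^k$ have the form $g=aU/|U|$, where the real function $a$ vanishes on $\{|U|<1\}$. Then, for every admissible $m$,*
$$\|g\|_m^2\le16\,\rho_m(\gamma/4)\,\mathcal E(g).$$

*Proof.* Take $Q$ as in Definition 2.2 at level $\gamma/4$, with $\|f-Qf\|_m^2\le\rho\,\mathcal E(f)$ and $\rho<\infty$. Then $\mathcal H\subset L^2(m)$, and $\sum_i(Qe_i)^2\le\gamma/4$ a.e.

Apply $Q$ coordinatewise and put $W=U-QU$. By (4), $|QU|\le1/2$ a.e. and $\|\langle W,v\rangle\|_m^2\le\rho|v|^2/\gamma$. By duality,
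$$\Big|\int uW\,dm\Big|^2\le\frac\rho\gamma\|u\|_m^2\qquad(u\in L^2(m)).$$
Let $b=a/|U|$. Then $|b|\le|a|$, $\langle g,bW\rangle\ge a^2/2$ and $|bW|\le3|a|/2$. Hence
$$\tfrac12\|a\|_m^2\le\tfrac32\|a\|_m\sqrt{\rho\,\mathcal E(g)}+\int b\,\langle Qg,W\rangle\,dm .$$
Write $g=\sum_ic_ie_i$ with $c_i\in\mathbb R^k$, so that $\sum|c_i|^2=\mathcal E(g)$. The last integral equals
$$\sum_i\Big\langle c_i,\int b\,(Qe_i)W\,dm\Big\rangle\le\sqrt{\mathcal E(g)}\Big(\frac\rho\gamma\sum_i\|b\,Qe_i\|_m^2\Big)^{1/2}\le\tfrac12\|a\|_m\sqrt{\rho\,\mathcal E(g)} .$$
Thus $\|g\|_m=\|a\|_m\le4\sqrt{\rho\,\mathcal E(g)}$. ∎

**The ellipsoid construction.** Fix $k$. Put $\mathbf e=(e_1,\dots,e_k)$ and $f_a=\langle a,\mathbf e\rangle$ for $a\in\mathbb R^k$. Let $\Omega$ be a positive definite $k\times k$ matrix of trace one, and let $z=\Omega^{1/2}\mathbf e$. Then $\mathcal E(z)=1$.

Let $\mathcal O$ be the image of the unit ball under $(\gamma\Omega)^{1/2}$. For $w\in\mathbb R^k$, let $\pi(w)$ be the nearest point of $\mathcal O$, and put
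$$R(w)=w-\pi(w),\qquad D(w)=|R(w)|.$$
The maps $\pi$, $R$ and $D$ are $1$-Lipschitz and vanish at $0$. Define
$$P_\Omega f_a=\langle\Omega^{-1/2}a,\pi(z)\rangle .$$
This is linear in $a$ and belongs to $\mathcal H$. It satisfies
$$|P_\Omega f_a|\le\sqrt\gamma\,|a|,\qquad f_a-P_\Omega f_a=\langle\Omega^{-1/2}a,R(z)\rangle.\tag{5}$$

For $\delta\in2^{\mathbb Z}$, put
$$u_\delta(w)=(\gamma\Omega+\delta^2)^{-1/2}w,\qquad\bar u_\delta=u_\delta/\max\{1,|u_\delta|\}.$$
Both maps are $1/\delta$-Lipschitz, and $U=u_\delta(z)$ satisfies (4). Moreover,
$$D(w)>\delta\ \Longrightarrow\ |u_\delta(w)|>1.\tag{6}$$
Indeed, if $|u_\delta(w)|\le1$, then $\gamma\Omega(\gamma\Omega+\delta^2)^{-1}w$ lies in $\mathcal O$ and is within distance $\delta$ of $w$.

Let $s_\delta$ be the piecewise linear function that vanishes outside $(\delta,4\delta)$ and has its only interior node at $2\delta$, where it equals $1$. On $(0,\infty)$ we have $\sum_\delta s_\delta=1$, with at most two nonzero terms. Hence $\sum_\delta s_\delta^2\ge1/2$ there.

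**Lemma A.2.** *There is a positive semidefinite matrix $C_\Omega$ with $\operatorname{tr}(\Omega C_\Omega)\le51$ such that, for all $a$ and all admissible $m$,*
$$\mathcal E(f_a-P_\Omega f_a)\le\langle a,C_\Omega a\rangle,\qquad\|f_a-P_\Omega f_a\|_m^2\le32\,\rho_m(\gamma/4)\,\langle a,C_\Omega a\rangle .$$

*Proof.* Consider the maps $G_\delta=s_\delta(D)\,R\otimes\bar u_\delta$ on $\mathbb R^k$. Almost everywhere, the differential of $G_\delta$ vanishes outside $\{\delta<D<4\delta\}$. On that set its norm is at most
$$|s_\delta'(D)|D+s_\delta(D)+s_\delta(D)D/\delta\le2+1+2 .$$
So the family $(G_\delta)_\delta$ is $\sqrt{50}$-Lipschitz, and (D2) gives $\sum_\delta\mathcal E(G_\delta(z))\le50$.

Put $r_a=f_a-P_\Omega f_a$ and $g_{a,\delta}=s_\delta(D(z))\,r_a\,\bar u_\delta(z)$. Both are linear in $a$. Define
$$\langle a,C_\Omega a\rangle=\mathcal E(r_a)+\sum_\delta\mathcal E(g_{a,\delta}).$$
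Summing this form over the columns of $\Omega^{1/2}$ and using (5),
$$\operatorname{tr}(\Omega C_\Omega)=\mathcal E(R(z))+\sum_\delta\mathcal E(G_\delta(z))\le51 .$$
By (6), Lemma A.1 applies to each $g_{a,\delta}$, and $r_a^2\le2\sum_\delta|g_{a,\delta}|^2$. This gives the bound in $L^2(m)$. ∎

*Proof of Theorem 3.* The matrices $C_\Omega$ do not depend on $m$. By Lemma E.1 there are $\Omega_1,\dots,\Omega_N$ such that the average of the $C_{\Omega_j}$ is at most $306I$. Let $P^{(k)}$ be the average of the $P_{\Omega_j}$. By convexity, for $f\in\operatorname{span}(e_1,\dots,e_k)$ and every admissible $m$,
$$|P^{(k)}f|^2\le\gamma\,\mathcal E(f),\qquad\mathcal E(f-P^{(k)}f)\le306\,\mathcal E(f),\qquad\|f-P^{(k)}f\|_m^2\le10^4\rho_m(\gamma/4)\,\mathcal E(f).$$
This finishes the proof if $\mathcal H$ is finite-dimensional.

Otherwise, extend $P^{(k)}$ by zero on the orthogonal complement. These operators are uniformly bounded, so a subsequence converges in the weak operator topology to some $P_\gamma$. The sets $\{u:|u|\le s\text{ q.e.}\}$ and $\{u:\|u\|_m\le s\}$ are convex. They are closed in $\mathcal H$ by (D1) and Fatou's lemma, hence weakly closed. The bounds therefore pass to $P_\gamma$ on the span of the $e_i$, and then to all of $\mathcal H$ by density. ∎

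## Appendix B. Proofs of Lemma 1 and Lemma 2

The main step is the following dichotomy.

**Lemma B.1.** *Suppose that $\mu_1<\infty$ and $\rho_m(\gamma)>\gamma$. Then at least one of the following holds.*

1. *Some set $B$ has $m(B)\ge1$ and $\operatorname{cap}(B)\le16/\gamma$.*
2. *Some set $A$ and some integer $k\ge\max\{1,c\,m(A)\}$ have $\mu_k(A)\ge c\gamma$.*

*Proof.* Assume that the first alternative fails.

*Step 1: a vector field of small energy.* In the ellipsoid construction, let $C'_\Omega$ be the matrix of the form $a\mapsto\|f_a-P_\Omega f_a\|_m^2$. By (5),
$$\operatorname{tr}(\Omega C'_\Omega)=\Delta:=\int D(z)^2\,dm .$$
Suppose that $\Delta\le\gamma/6$ in all dimensions and for all $\Omega$. Then Lemma E.1 and a weak limit of operators into $L^2(m)$ would give $\rho_m(\gamma)\le\gamma$. So we may fix $\Omega$ with $\Delta>\gamma/6$.

Put $g_\delta=s_\delta(D(z))\,\bar u_\delta(z)$ and $A_\delta=\{\delta<D(z)<4\delta\}$. As in Lemma A.2, the family $(\delta\,s_\delta(D)\bar u_\delta)_\delta$ is $\sqrt8$-Lipschitz. Together with (6), this gives
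$$\sum_\delta\delta^2\mathcal E(g_\delta)\le8\le\frac{48\Delta}\gamma,\qquad\sum_\delta\delta^2m(A_\delta)\le2\Delta,\qquad\sum_\delta\delta^2\|g_\delta\|_m^2\ge\frac\Delta{32}.$$
Hence, for some $\delta$, the field $g=g_\delta$ and the set $A=A_\delta$ satisfy
$$M:=\|g\|_m^2>0,\qquad\gamma\,\mathcal E(g)+m(A)\le1600M.\tag{7}$$
Here $|g|\le1$ and $g$ vanishes outside $A$. On $A$ it is a positive multiple of $U=u_\delta(z)$, and $|U|\ge1$ there.

*Step 2: decorrelation.* Let $\Sigma=\int g\otimes g\,dm$, so that $\operatorname{tr}\Sigma=M$. For $j\in\mathbb Z$, let $\Pi_j$ and $\Pi_{\ge j}$ be its spectral projections for $(2^j,2^{j+1}]$ and $(2^j,\infty)$. Let $\chi$ equal $0$ on $[0,\frac12]$, equal $1$ on $[\frac34,1]$, and be linear in between. Define
$$\Xi(w)=\sum_j\chi\big(|\Pi_{\ge j}w|/|w|\big)\,\Pi_jw,\qquad\Xi(0)=0 .$$
Each ratio has gradient of norm at most $1/|w|$, so $\Xi$ is $5$-Lipschitz. Clearly $|\Xi(w)|\le|w|$. For $w$ in the range of $\Sigma$, the terms in which $\chi=1$ give $|\Xi(w)|^2\ge\frac7{16}|w|^2$. The vector $g(x)$ lies in that range for $m$-a.e. $x$.

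Let $\Gamma$ be an $\ell^2$-valued feature map of the Gaussian kernel, so that $\langle\Gamma(w),\Gamma(w')\rangle=e^{-|w-w'|^2/2}$. It is $1$-Lipschitz. Put
$$h=\Xi(g)\otimes\Gamma(\Sigma^{1/2}U).$$
Then $h$ vanishes outside $A$, and $\|h\|_m^2\ge\frac7{16}M$. By (4), $\mathcal E(\Sigma^{1/2}U)\le M/\gamma$. Since $|g|\le1$, the field $h$ is a $\sqrt{26}$-Lipschitz function of $(g,\Sigma^{1/2}U)$. So (D2) and (7) give $\mathcal E(h)\le CM/\gamma$.

We claim that
$$\iint\langle h(x),h(y)\rangle^2\,dm(x)\,dm(y)\le25M.\tag{8}$$
Fix $x$ with $g(x)$ nonzero and in the range of $\Sigma$. Let $j$ be the largest index with $|\Pi_{\ge j}g(x)|>|g(x)|/2$, and let $v$ be the unit vector along $\Pi_{\ge j}U(x)$. Then $\langle U(x),v\rangle>1/2$.

By (4), the set $B=\{y:\langle U(y),v\rangle\ge1/4\}$ has capacity at most $16/\gamma$. Hence $m(B)<1$, and $B$ contributes at most $|g(x)|^2$ to the integral in $y$.

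For $y\notin B$ we have $|\Sigma^{1/2}(U(x)-U(y))|^2\ge2^j/16$. Also, $\Xi(g(x))$ involves only indices $i\le j$, so
$$\big\|\langle\Xi(g(x)),\Xi(g(\cdot))\rangle\big\|_m\le\sum_{i\le j}\big\|\langle\Pi_ig(x),g(\cdot)\rangle\big\|_m\le\sum_{i\le j}2^{(i+1)/2}|\Pi_ig(x)|\le2\cdot2^{j/2}|g(x)|.$$
The complement of $B$ therefore contributes at most $4\cdot2^je^{-2^j/16}|g(x)|^2\le24|g(x)|^2$. Integrating in $x$ proves (8).

*Step 3: extracting a subspace.* Keep finitely many coordinates of $h$, enough that $\|h\|_m^2\ge2M/5$. Let $\Sigma_h$ and $E_h$ be their Gram matrices in $L^2(m)$ and in $\mathcal H$. Discarding coordinates does not increase Hilbert–Schmidt norms, so (8) gives $\operatorname{tr}\Sigma_h^2\le25M$.

For small $c$, the matrix $\Sigma_h-c\gamma E_h$ has trace at least $M/5$. Let $\Pi$ be the projection onto its positive spectral subspace, and let $k$ be the rank of $\Pi$. Then
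$$M/5\le\operatorname{tr}(\Pi\Sigma_h)\le\sqrt{25kM}.$$
By (7), $k\ge M/625\ge10^{-6}m(A)$. For nonzero $v$ in the range of $\Pi$, the function $f=\langle h,v\rangle$ vanishes outside $A$ and satisfies $\|f\|_m^2>c\gamma\,\mathcal E(f)$. Thus $\mu_k(A)\ge c\gamma$. ∎

*Proof of Lemma 1.* Let $Q$ be as in Definition 2.2 at level $\gamma$, with squared error $\rho$. If $f\ge1$ on $B$, then
$$\sqrt{m(B)}\le\big(\sqrt{\gamma\,m(B)}+\sqrt\rho\big)\sqrt{\mathcal E(f)} .$$
This gives $\mathfrak r\le2\kappa$.

Next, let $f_1,\dots,f_k$ be $\mathcal E$-orthonormal, vanish outside $A$, and satisfy $\|f_i\|_m^2\ge\mu$. Since $\sum_i(Qf_i)^2\le\gamma$, the triangle inequality on $A$ gives
$$\sqrt{k\mu}\le\sqrt{\gamma\,m(A)}+\sqrt{k\rho}.$$
Hence $\mu\min\{1,k/m(A)\}\le2(\gamma+\rho)$, and $\kappa^*\le4\kappa$.

We turn to the reverse bounds. If $\mu_1=\infty$, then $\kappa^*=\infty$, and $\mathfrak r=\infty$ by Lemma E.2. Otherwise take any $0<\gamma<\kappa/2$. Then $\rho_m(\gamma)>\gamma$, and either alternative of Lemma B.1 gives $\kappa^*\ge c\gamma$. This proves (1).

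For (2), the first alternative gives $\mathfrak r\ge\gamma/16$. In the second we may reduce $k$ to $\lceil c\,m(A)\rceil$. Lemma E.3 then gives $u\ne0$ with
$$m(u\ne0)\le C,\qquad\|u\|_m^2\ge\frac{c\gamma}{\log(2+m(\mathcal X))}\,\mathcal E(u).$$
Lemma E.2 gives $\|u\|_m^2\le C\mathfrak r\,\mathcal E(u)$, and (2) follows. ∎

*Proof of Lemma 2.* Let $N=16\cdot2^{n^2}$ and $\mathcal X=\{\pm n^{-1/2}\}^{nN}$, with the coordinates split into $N$ blocks of size $n$. Take the linear functions with the Euclidean norm.

Under $\nu_b$, the coordinates in block $b$ share one uniform random sign, and all other signs are uniform and independent. Let $u_b$ be the unit vector that equals $n^{-1/2}$ on block $b$ and zero elsewhere. Then $f_b=\langle u_b,\cdot\rangle$ equals the shared sign. The map $Q\langle\theta,\cdot\rangle=\langle\theta,u_b\rangle f_b$ shows that $\rho_{n\nu_b}(1)\le1$. So $\kappa\le2$, and Lemma E.4 with $z_t=f_b(X_t)$ and $L=1$ gives $V_n\le4$.

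Now draw $b$ uniformly and use the target $f_b$. Compare the law of the data with the law under which all covariate signs and all labels are independent uniform signs. The density is
$$\frac1N\sum_b2^{n^2}\,\mathbf 1\{\text{every sign in block }b\text{ of }X_t\text{ equals }Y_t,\text{ for all }t\}.$$
The summands are independent, with mean one and variance at most $2^{n^2}$. The total variation distance is therefore at most $1/8$.

Clipping predictions to $[-1,1]$ does not increase the loss, and keeps the total loss in $[0,4n]$. Under the second law its expectation is at least $n$. Under the first it is at least $n-4n/8=n/2$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 4.1

*Proof of Theorem 4(a).* In this proof, "loss" means the observed sum of $(\hat Y_t-Y_t)^2$. Predict zero until the loss becomes positive, and then work in phases.

If a phase starts with loss $\ell$, let $\gamma$ be the power of two in $(\ell/16,\ell/8]$. Run online ridge regression afresh, with penalty $2\gamma$ and features
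$$z_t=\big(p_{2^{-i}\gamma}(X_t)\big)_{i\ge0},\qquad|z_t|^2\le2\gamma .$$
End the phase as soon as the total loss exceeds $2\ell$.

Fix a power of two $\gamma_*$, and put $Z=\sum_{t\le n}(Y_t-P_{\gamma_*}f(X_t))^2$. Every label satisfies $Y_t^2\le2\gamma_*+2Z$, which bounds the first value of $\ell$. Consider a phase that ends by time $n$.

- Suppose $\gamma\ge\gamma_*$. Then $P_{\gamma_*}f(X_t)=\langle\theta,z_t\rangle$ for some $\theta$ with $|\theta|\le1$. By (11), the loss within the phase is at most $4\gamma+2Z\le\ell/2+2Z$. It also exceeds $\ell$. So $\ell<4Z$, and the phase ends with total loss at most $8Z$.
- Suppose $\gamma<\gamma_*$. Then $\ell<16\gamma_*$. Before the last step the loss within the phase is at most $\ell$. By (11), the last prediction therefore has square at most $2\gamma|\theta_{t-1}|^2\le\ell$. The phase ends with total loss at most $4\ell+4\gamma_*+4Z\le68\gamma_*+4Z$.

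Every phase thus starts with loss at most $68\gamma_*+8Z$, and the loss at time $n$ is at most $136\gamma_*+16Z$.

Given $\gamma'>0$, choose $\gamma_*\in[4\gamma',8\gamma')$. By (3),
$$\mathbb EZ\le2\,\mathbb E\sum_t\big(Y_t-f(X_t)\big)^2+2\cdot10^4\rho_m(\gamma').$$
Now take the infimum over $\gamma'$. ∎

For part (b) we discard, online, the directions that the data visit too little.

**Lemma C.1.** *Let $\Lambda>0$. Vectors $x_1,\dots,x_n$ in a Hilbert space can be split as $x_t=z_t+r_t$, using only $x_1,\dots,x_t$, so that $|z_t|\le|x_t|$, $\sum_tr_t\otimes r_t\preceq\Lambda I$, and*
$$\log\det\Big(I+\Lambda^{-1}\sum_tz_t\otimes z_t\Big)\le3\Theta,\qquad\Theta:=\sum_i\log_+\frac{e\hat\mu_i}{\Lambda}.$$
*Here $\hat\mu_1\ge\hat\mu_2\ge\cdots$ are the eigenvalues of $\sum_tx_t\otimes x_t$.*

*Proof.* Put $B_t=\Lambda I-\sum_{s\le t}r_s\otimes r_s$. Let $r_t$ be the point nearest to $x_t$ in the ellipsoid $\{r:r\otimes r\preceq B_{t-1}\}$. Then $B_t\succeq0$ and $|z_t|\le|x_t|$.

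The point $r_t$ maximizes $\langle z_t,\cdot\rangle$ on the ellipsoid, so
$$\langle z_t,r_t\rangle=\langle z_t,B_{t-1}z_t\rangle^{1/2}.$$
Hence $z_t\in N_t:=\ker B_t$. Also $N_{t-1}=N_t\cap r_t^\perp$.

So the spaces $N_t$ grow by one dimension at certain times $t_1<\dots<t_k$. Choose unit vectors $v_j\in N_{t_j}\ominus N_{t_j-1}$. Define the $n\times k$ matrices
$$\mathbf X=(\langle x_t,v_j\rangle),\qquad\mathbf R=(\langle r_t,v_j\rangle),\qquad\mathbf Z=(\langle z_t,v_j\rangle).$$
Then $\mathbf R^\top\mathbf R=\Lambda I$. Column $j$ of $\mathbf R$ is supported on $t\le t_j$, and column $j$ of $\mathbf Z$ on $t\ge t_j$. At $t=t_j$ the product of their entries is $\langle r_t,z_t\rangle\ge0$.

Thus $\mathbf R^\top\mathbf X=\Lambda I+\mathbf R^\top\mathbf Z$ is triangular, with diagonal entries at least $\Lambda$. It follows that
$$\Lambda^{2k}\le\det(\mathbf R^\top\mathbf X)^2\le\det(\mathbf R^\top\mathbf R)\det(\mathbf X^\top\mathbf X)\le\Lambda^k\prod_{i\le k}\hat\mu_i .$$
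This gives $k\le\sum_{i\le k}\log(e\hat\mu_i/\Lambda)\le\Theta$. Finally, $\mathbf Z^\top\mathbf Z\preceq2\mathbf X^\top\mathbf X+2\Lambda I$, so the log-determinant is at most
$$\sum_{i\le k}\log(3+2\hat\mu_i/\Lambda)\le k\log5+\Theta\le3\Theta .\qquad∎$$

*Proof of Theorem 4(b).* Let $\Lambda=C_1L\log(n+1)$, with $C_1$ a large absolute constant. Put $P=P_{8L}$ and $x_t=p_{8L}(X_t)$. Split the $x_t$ by Lemma C.1, and run online ridge regression on the $z_t$ with penalty $\Lambda$.

In this proof the $\mu_i$ refer to $\bar m$. The hypothesis gives $\rho_{\bar m}(2L)\le2L$. By (3),
$$\|f-Pf\|_{\bar m}^2\le CL\,\mathcal E(f)\quad\text{for all }f.\tag{9}$$
We have $m\le\bar m$ and
$$f^*(X_t)-\mathcal E(f^*,z_t)=(f^*-Pf^*)(X_t)+\mathcal E(f^*,r_t).$$
Lemmas E.4 and C.1 therefore give $\mathcal R_n\le C\Lambda+6\sigma^2\mathbb E\Theta$. It remains to bound the last term when $\sigma>0$.

The hypothesis also gives $\sigma^2\sum_i\log_+(\mu_i/2L)\le2L$. So the number $N$ of indices with $\mu_i>2eL$ satisfies $\sigma^2N\le2L$. By the min–max principle these $\mu_i$ are eigenvalues of the form $\|\cdot\|_{\bar m}^2$ on $\mathcal H$. Let $W$ be the span of their eigenvectors. On $W^\perp$ we have $\|f\|_{\bar m}^2\le2eL\,\mathcal E(f)$.

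Let $G=\sum_tx_t\otimes x_t$, with compressions $G_1$ to $W$ and $G_2$ to $W^\perp$. The quadratic form of $\mathbb EG$ is $\|Pf\|_m^2$, which is at most $2\|f\|_{\bar m}^2+CL\,\mathcal E(f)$. By Jensen's inequality,
$$\sigma^2\,\mathbb E\log\det\Big(I+\frac{G_1}{8L}\Big)\le\sigma^2\sum_{i\le N}\Big(C+\log\frac{\mu_i}{2L}\Big)\le CL.\tag{10}$$
Since $G\preceq2(G_1\oplus G_2)$,
$$\Theta\le\log\det\Big(I+\frac{G_1}{8L}\Big)+\sum_i\log_+\frac{2e\lambda_i(G_2)}\Lambda .$$
We show that the last sum has expectation at most $1/n$. By monotone convergence we may compress $G_2$ further, to a fixed subspace of finite dimension $q$.

We use the following inequality of Tropp [19]. For adapted $q\times q$ matrices with $0\preceq Z_t\preceq I$,
$$\mathbb E\operatorname{tr}e^{H}\le q,\qquad\text{where }H=\sum_tZ_t-(e-1)\sum_t\mathbb E[Z_t\mid\text{past}].$$
Take $Z_t$ to be the compression of $x_t\otimes x_t/(8L)$. With $\psi(y)=e^y-1-y\ge0$, we get
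$$\mathbb E\operatorname{tr}\psi(H)\le-\mathbb E\operatorname{tr}H\le n .$$
Assumption 4\* and (9) give $\sum_t\mathbb E[Z_t\mid\text{past}]\preceq CI$. Hence $\lambda_i(H)\ge\lambda_i(G_2)/(8L)-C$. For $C_1$ large, this implies
$$\psi(\lambda_i(H))\ge n^2\log_+\frac{2e\lambda_i(G_2)}\Lambda\quad\text{for every }i .$$
The claim follows, and $\sigma^2\mathbb E\Theta\le CL+\sigma^2/n$. ∎

*Proof of Corollary 4.1.* Here $C'$ denotes constants depending on $d$ and $S$. Put $q=2d/(d-2)$. Lemma E.2 and the hypothesis give
$$\|f\|_{L^q(\nu)}^2\le16\sum_j4^j\,\nu(|f|\ge2^{j+1})^{2/q}\le16S\,\mathcal E(f).$$
The trace of $\mathcal E$ on $L^2(\nu)$, obtained by minimizing the energy over extensions, is a Dirichlet form [7, §6.2]. It satisfies the same Sobolev inequality. By Varopoulos's theorem [20], its semigroup $(Q_s)$ obeys $\|Q_s\|_{L^2\to L^\infty}\le C's^{-d/4}$.

The spectral theorem gives $\|f-Q_sf\|_\nu^2\le s\,\mathcal E(f)$. Hence
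$$\|Q_sf-Q_{2s}f\|_\infty\le C's^{1/2-d/4}\sqrt{\mathcal E(f)} .$$
Summing over $s=2^j\lambda$ with $j\ge0$ yields $\|Q_\lambda f\|_\infty^2\le C'\lambda^{1-d/2}\mathcal E(f)$. So $\rho_m(\gamma/4)\le n\lambda$ for a suitable $C_0$.

Apply Lemma E.4 with $\theta=h\in\mathcal H$, and bound the log-determinant by the trace, which is at most $\gamma/\lambda$. With (3), this gives
$$\frac{\mathcal R_n}n\le C\big(\|f^*-h\|_\nu^2+\lambda\,\mathcal E(h)\big)+\frac{2\sigma^2\gamma}{n\lambda}.$$
The minimum of the bracket over $h$ is $\langle f^*,\lambda(T_\nu+\lambda)^{-1}f^*\rangle_\nu$. It is at most $\phi(\lambda)\|f^*\|_\phi^2$, because $\lambda\phi(s)/(s+\lambda)\le\phi(\lambda)$ for all $s>0$. ∎

## Appendix D. Proof of Theorem 5

Write $\nu=m/n$.

*Upper bound.* Let $L>\kappa(m)+\mathcal C_\sigma(m)$. If $\sigma=0$, use Theorem 4(a). Otherwise, define $P$, $x_t$ and $W$ as in the proof of Theorem 4(b), with $m$ in place of $\bar m$. The bounds (9) and (10) use only the occupation measure, so they hold without Assumption 4\*.

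The forecaster knows $m$, and hence the projection $\Pi$ onto $W$. It runs online ridge regression on the $\Pi x_t$ with penalty $8L$. The residual for $\theta=f^*$ is
$$f^*-P\Pi f^*=(I-\Pi)f^*+(I-P)\Pi f^*,$$
whose squared norm in $L^2(m)$ is at most $CL$. Lemma E.4 and (10) give $\mathcal R_n\le CL$.

For the lower bound, by Lemma 1, it suffices to treat the two terms of $\kappa^*$ and the term $\mathcal C_\sigma$ separately.

*The resistance term.* Let $m(B)\ge1$ and $f\ge1$ on $B$. Draw $X_1$ from $\beta=m(\cdot\cap B)/m(B)$, which satisfies $\beta\le m$. If $n>1$, draw the other covariates independently from $(m-\beta)/(n-1)$. For one of the targets $\pm f/\sqrt{\mathcal E(f)}$, the first step costs at least $1/\mathcal E(f)$. So $V_n\ge1/\operatorname{cap}(B)$.

*The eigenvalue term.* Let $V\subset\mathcal H\cap L^2(m)$ be a $k$-dimensional space of functions vanishing outside $A$, on which $\|f\|_m^2\ge\mu\,\mathcal E(f)$ with $\mu>0$. Use i.i.d. covariates and no noise. Draw $f^*$ uniformly from the sphere $\{f\in V:\|f\|_m^2=\mu\}$, which lies in the unit ball of $\mathcal H$.

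Let $\Pi_t$ be the $L^2(m)$-orthogonal projection of $V$ onto the functions vanishing at $X_1,\dots,X_{t-1}$. Its expected rank is at least $k-(t-1)\nu(A)$. The reflection $I-2\Pi_t$ preserves both the prior and the observed labels. So the risk at time $t$ is at least
$$\mathbb E\|\Pi_tf^*\|_\nu^2\ge\frac\mu n\Big(1-\frac{(t-1)\nu(A)}k\Big)_+ .$$
The sum over $t$ is at least $\frac\mu2\min\{1,k/m(A)\}$.

If $\mu_1=\infty$, this argument applied to truncated functions gives $V_n=\infty$. Assume from now on that $\mu_1<\infty$.

*The noise term.* Let $\sigma>0$, and use i.i.d. covariates and $N(0,\sigma^2)$ noise. Fix $k$ with $\mu_k>0$. Diagonalizing on a large enough finite-dimensional subspace gives $f_1,\dots,f_k$ that are orthonormal in $\mathcal H$ and orthogonal in $L^2(m)$, with $\mu_i':=\|f_i\|_m^2\ge\mu_i/2$.

Let $f^*=\sum_i\theta_if_i$, where the $\theta_i$ are independent with the squared-cosine density on $[-k^{-1/2},k^{-1/2}]$. This density has Fisher information $\pi^2k$. The van Trees inequality [8] bounds the mean squared error below by the reciprocal of the prior information plus the sample information. So any estimate of $\theta_i$ from $t-1$ pairs has mean squared error at least
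$$\big(\pi^2k+(t-1)\mu_i'/(n\sigma^2)\big)^{-1}.$$
Project the prediction, viewed as a function of $X_t$, onto the $f_i$ in $L^2(\nu)$, and sum over $t$. This gives
$$V_n\ge\sigma^2\sum_{i\le k}\log\Big(1+\frac{\mu_i'}{\pi^2k\sigma^2}\Big)\ge\frac{J_k}{2\pi^2},\qquad J_k:=\sigma^2\sum_{i\le k}\log\Big(1+\frac{\mu_i}{k\sigma^2}\Big).$$
If $\mu_1<\sigma^2$, then $\mathcal C_\sigma\le\mu_1\le J_1/\log2$. Otherwise, let $k$ be the largest index with $\mu_k\ge k\sigma^2$. Then $J_k\ge k\sigma^2\log2$. The choice $\lambda=(k+1)\sigma^2$ gives $\mathcal C_\sigma\le2k\sigma^2+J_k\le CJ_k$.

*The i.i.d. case.* Only the resistance term used covariates that are not i.i.d. Let $m(B)\ge1$, $0\le f\le1$, and $f=1$ on $B$. Put $J=\lfloor\log_2n\rfloor$ and
$$q_j=\sup\{q\in[0,1]:m(f\ge q)\ge2^j\}\quad(0\le j\le J),\qquad q_{J+1}=0 .$$
Let $\Delta_j=q_j-q_{j+1}$ and $f_j=\min\{(f-q_{j+1})_+,\Delta_j\}$. Then $\sum_j\Delta_j=1$, and (D2) gives $\sum_j\mathcal E(f_j)\le\mathcal E(f)$. By Cauchy–Schwarz, some $j$ with $\Delta_j>0$ satisfies
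$$\frac{\Delta_j^2}{\mathcal E(f_j)}\ge\frac1{(J+1)\,\mathcal E(f)}.$$
By construction, $m(f_j=\Delta_j)\ge2^j$ and $m(f_j\ne0)\le2^{j+1}$.

Use the targets $\pm f_j/\sqrt{\mathcal E(f_j)}$ with no noise. The sign stays hidden until the first visit to $\{f_j\ne0\}$. That visit occurs by time $n$ with probability at least $1-1/e$. It lands in $\{f_j=\Delta_j\}$ with conditional probability at least $1/2$. Optimizing over $f$, the risk is at least $c/(\log(n+1)\operatorname{cap}(B))$. ∎

## Appendix E. Auxiliary Results

The lemmas in this appendix are versions of known facts. The first is the matrix multiplicative weights argument [1].

**Lemma E.1.** *Let $b>0$. Suppose that each positive definite $k\times k$ matrix $\Omega$ of trace one is assigned a matrix $C_\Omega\succeq0$ with $\operatorname{tr}(\Omega C_\Omega)\le b$. Then for every integer $N\ge\max\{1,k\log k\}$ there are $\Omega_1,\dots,\Omega_N$ with $N^{-1}\sum_jC_{\Omega_j}\preceq6bI$.*

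*Proof.* Define recursively
$$W_j=\exp\Big(\frac1{2bk}\sum_{i<j}C_{\Omega_i}\Big),\qquad\Omega_j=\frac12\Big(\frac{W_j}{\operatorname{tr}W_j}+\frac Ik\Big).$$
Then $C_{\Omega_j}\preceq2bkI$ and $\operatorname{tr}(W_jC_{\Omega_j})\le2b\operatorname{tr}W_j$. Use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, together with $e^y\le1+(e-1)y$ on $[0,1]$. This gives
$$\operatorname{tr}W_{j+1}\le\big(1+(e-1)/k\big)\operatorname{tr}W_j .$$
So the largest eigenvalue of $\sum_jC_{\Omega_j}$ is at most $2bk\big(\log k+(e-1)N/k\big)\le2ebN$. ∎

**Lemma E.2** (Maz'ya [14]). *Every $u\in\mathcal H$ satisfies $\sum_{j\in\mathbb Z}4^j\operatorname{cap}(|u|\ge2^{j+1})\le\mathcal E(u)$. Consequently,*
$$\|u\|_m^2\le16\,\mathcal E(u)\sup_{B\subset\{u\ne0\}}\frac{m(B)}{\operatorname{cap}(B)} .$$

*Proof.* The family $u_j=\min\{(|u|-2^j)_+,2^j\}$ is a $1$-Lipschitz function of $u$, so $\sum_j\mathcal E(u_j)\le\mathcal E(u)$. The function $2^{-j}u_j$ equals one on $\{|u|\ge2^{j+1}\}$. Finally, $u^2\le16\sum_j4^j\mathbf 1\{|u|\ge2^{j+1}\}$. ∎

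The next lemma is the Gaussian rounding of [12, 13] in our setting.

**Lemma E.3.** *If $\mu_1<\infty$ and $\mu_k(A)>\mu>0$, then some nonzero $u\in\mathcal H$ satisfies*
$$m(u\ne0)\le\frac{10\,m(A)}k,\qquad\|u\|_m^2\ge\frac{c\,\mu}{\log(k+1)}\,\mathcal E(u).$$

*Proof.* Choose $g\in\mathcal H^k$ vanishing outside $A$, with $L^2(m)$-orthonormal coordinates and $\mathcal E(g)\le k/\mu$. Let $\tau^2=C\log(k+1)$ with $C$ large. For a standard normal $Z$, put $\alpha=\mathbb E(Z-\tau)_+^2$. Then $\mathbb P(Z>\tau)\le C\tau^2\alpha$.

Let $Z'=rZ+\sqrt{1-r^2}\,Z''$, with $Z''$ an independent standard normal. If $r\le1/2$ and both $Z$ and $Z'$ exceed $\tau$, then $Z>3\tau/2$ or $Z''>\tau/4$. Gaussian tail bounds therefore give, for every $r\in[-1,1]$,
$$\mathbb E\big[(Z-\tau)_+^2\,\mathbf 1\{Z'>\tau\}\big]\le\alpha\,(4r^2+1/k).$$

For a standard Gaussian vector $\xi\in\mathbb R^k$, put $u_\xi=(\langle\xi,g\rangle-\tau|g|)_+$. Apply the last display with $r$ equal to the cosine between $g(x)$ and $g(y)$, and integrate in $x$ and $y$. By orthonormality,
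$$\mathbb E\|u_\xi\|_m^2=\alpha k,\qquad\mathbb E\big[\|u_\xi\|_m^2\,m(u_\xi\ne0)\big]\le5\alpha\,m(A).$$

Consider the map $w\mapsto(\langle\xi,w\rangle-\tau|w|)_+$ from $\mathbb R^k$ into $L^2(d\xi)$. Its derivative has squared norm $\alpha$ in the radial direction and $\mathbb P(Z>\tau)$ in each tangential direction. So its squared Lipschitz constant is at most $C\tau^2\alpha$, and
$$\mathbb E\,\mathcal E(u_\xi)\le C\tau^2\alpha k/\mu .$$
To justify this last bound, apply (D2) to the averages of the map over the cubes of a grid in $\xi$, weighted by the square roots of their probabilities. Then refine the grid, and use lower semicontinuity of $\mathcal E$ and Fatou's lemma.

Combining the three estimates,
$$\mathbb E\Big[\|u_\xi\|_m^2\Big(1-\frac{k\,m(u_\xi\ne0)}{10\,m(A)}\Big)-\frac{c\mu}{\tau^2}\,\mathcal E(u_\xi)\Big]>0 .$$
Any $\xi$ for which the integrand is positive gives the required function. ∎

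**Lemma E.4.** *Suppose that Assumption 2 holds, that $z_t$ is determined by $X_1,\dots,X_t$, and that $|z_t|^2\le L$. Then, for every $\theta$, online ridge regression with penalty $L$ satisfies*
$$\mathcal R_n\le2L|\theta|^2+2\,\mathbb E\sum_t\big(f^*(X_t)-\langle\theta,z_t\rangle\big)^2+2\sigma^2\,\mathbb E\log\det\Big(I+L^{-1}\sum_tz_t\otimes z_t\Big).$$

*Proof.* Put $w_t=\big\langle z_t,(L+\sum_{s<t}z_s\otimes z_s)^{-1}z_t\big\rangle$, so that $0\le w_t\le1$. For every data sequence, the identity of Zhdanov and Kalnishkan [22] states that
$$\sum_t\frac{(Y_t-\hat Y_t)^2}{1+w_t}=\min_{\theta}\Big\{\sum_t\big(Y_t-\langle\theta,z_t\rangle\big)^2+L|\theta|^2\Big\}.\tag{11}$$
Bound the minimum by its value at the given $\theta$ and take expectations. The terms linear in the noise vanish, which leaves
$$\mathbb E\sum_t\frac{(\hat Y_t-f^*(X_t))^2}{1+w_t}\le L|\theta|^2+\mathbb E\sum_t\big(f^*(X_t)-\langle\theta,z_t\rangle\big)^2+\sigma^2\,\mathbb E\sum_t\frac{w_t}{1+w_t}.$$
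The left side is at least $\mathcal R_n/2$. The last sum is at most $\sum_t\log(1+w_t)$, which equals the stated log-determinant. ∎
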